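# Which Words Does Iteration Repair? Sorting and a Critical Document Length in Naive Bayes Self-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Document Classification using Reference Information (DCRI) labels a corpus from external documents and then repeatedly retrains Naive Bayes on its own labels. Retraining is meant to repair the words that the reference gets wrong. This paper asks, for two classes, whether it can break words that were right, and whether the repair is ever completed. For arbitrary word distributions and an informative reference, we prove that no round creates a new inversion in the ranking of the vocabulary. The repair can nevertheless stop early. For the population iteration in the Noisy Vocabulary Model without missing words, we find the exact asymptotic critical document length, $(2\pi p_G^2p_C)^{-1/3}\delta^{-4/3}$. Here $\delta$ is the signal per word, and $p_G,p_C$ are the proportions of consistent and corrupt words. Above this length, the iteration approaches the Bayes classifier. Below it, the relative weight of the corrupt words locks at one of the values $0,-\frac12,-\frac23,\dots$, and we determine which. With soft labels, every inversion is removed at every document length.

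## 1 Introduction

A text classifier can be built without annotation by taking rough word weights from an outside source, labeling a corpus with them, and refitting the weights to those labels. The paper *Document Classification using Reference Information* (hereafter the DCRI paper) reports large gains from repeating this step. Its Theorem 6.1 states that, in a symmetric two-class model, the first round does not lower accuracy.

The DCRI paper explains these gains word by word. A word is *consistent* if the reference ties it to the right class, *corrupt* if the reference ties it to the wrong class, and *missing* if the reference omits it. Retraining is said to activate missing words and correct corrupt ones. This paper follows individual words through all the rounds to see how far that explanation holds.

### 1.1 Motivating Example: A Word That Votes for Itself

In the BBC data of the DCRI paper, `play` is a sports word that Wikipedia associates with entertainment. Two forces act on its weight. The other words in an article pull the label toward sports, which helps correct the weight. But `play` itself tips some close articles toward entertainment, and these then count as evidence for the mistake. We call the first force the *signal* and the second the *echo*.

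### 1.2 Contributions

**Iteration Sorts the Vocabulary (Section 4).** From an informative start, two words that are in the right order stay in the right order forever. This holds for any word distributions, class proportions, mean document length and monotone labeling rule. It also holds over any fixed number of rounds on a large finite corpus.

**A Critical Document Length (Section 5).** For hard labels and no missing words, we determine the long-run classifier in the weak-signal limit. As a function of document length, it is an explicit staircase that ends in a jump to the Bayes classifier. We also give non-asymptotic bounds that allow missing words.

**Soft Labels Finish the Sort (Section 6).** Retraining on predicted probabilities removes all inversions in finitely many rounds.

**Practical Insight.** Stable labels are no evidence that the reference's mistakes have been corrected. When documents are short and words are weak, extra rounds may accomplish nothing, while a switch to soft labels completes the repair.

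Section 2 reviews earlier work and Section 3 fixes notation. The appendices contain the proofs.

## 2 Related Work

**Bootstrapped Text Classifiers.** McCallum & Nigam (1999) start Naive Bayes from keywords and refine it by EM; see also Nigam et al. (2000). Haffari & Sarkar (2007) study objective functions for related algorithms. Dong et al. (2023) show experimentally that seed words bias the labels they produce, an effect akin to the echo.

**Hard Labels.** Retraining on hard labels is classification EM (Celeux & Govaert (1992)), whose estimates can be biased (Bryant & Williamson (1978)). For two spherical Gaussians, 2-means still finds the optimal direction (Chaudhuri et al. (2009)). Frei et al. (2022) prove that gradient-based self-training reaches the Bayes error from a sufficiently accurate start in rotationally symmetric mixtures. Wu et al. (2026) quantify the gains and losses from repeated self-training in Gaussian regression. These guarantees concern continuous features. Section 5 shows that word counts can behave differently even when every score is asymptotically Gaussian.

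**Soft Labels.** Daskalakis et al. (2018) study EM for Naive Bayes with binary features. The closest precedent we know for Section 4 is due to Zhang et al. (2019). They show that EM preserves the region where all feature signs are correct, when one mixture weight is near zero. Our invariant concerns pairs of words, allows wrong signs, and covers hard labels.

**Tools.** The hard-label update computes the Chow parameters of a halfspace (Chow (1961)). These are nearly proportional to its weights when no coordinate dominates (Matulef et al. (2010)). We need the leading error in that proportionality, and obtain it with classical sawtooth averaging (see Kuipers & Niederreiter (1974)). The resulting behavior resembles mode locking in circle maps.

## 3 The Retraining Framework

**Corpus.** A document has class $A$ with probability $\gamma\in(0,1)$ and class $B$ otherwise. In class $y$, its word counts $X_v$, $v\in[V]$, are independent $\mathrm{Pois}(L\theta_{yv})$ variables. The distributions $\theta_A\ne\theta_B$ are strictly positive. Put
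$$\mu_v=\gamma\theta_{Av}+(1-\gamma)\theta_{Bv},\qquad \pi_v=\gamma\theta_{Av}/\mu_v .$$
Ranking words by $\pi_v$ is the same as ranking them by true likelihood ratio.

**Retraining.** A classifier is a weight vector $w$. The initial weights $w^{(0)}_v$ are the log-ratios of the two reference distributions, with weight $0$ for missing words. A *labeling rule* is a nondecreasing, nonconstant $f:\mathbb R\to[0,1]$. Hard labels use $f=(1+\operatorname{sgn})/2$, which splits ties evenly. Soft labels use $\sigma(s)=1/(1+e^{-s})$. One population round sets
$$\theta'_{Av}\propto \mathbb E[X_vf(w\cdot X)],\qquad \theta'_{Bv}\propto \mathbb E[X_v(1-f(w\cdot X))],\qquad w'_v=\log(\theta'_{Av}/\theta'_{Bv}).$$
With hard labels, this is Phase 3 of DCRI with expectations in place of corpus averages.

Let $F_y(s)=\mathbb E_yf(w\cdot X+s)$. The standard Poisson identity
$$\mathbb E_y[X_vg(X)]=L\theta_{yv}\,\mathbb E_y\,g(X+e_v)\tag{1}$$
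turns the update into
$$w'_v=\operatorname{logit}P_v-\operatorname{logit}\sum_u\mu_uP_u,\qquad P_v=\pi_vF_A(w_v)+(1-\pi_v)F_B(w_v).\tag{2}$$

**Noisy Vocabulary Model.** We use the two-class version from Section 6 of the DCRI paper. The vocabulary has two equal halves, one per class. Each word of a document comes from its class's half with probability $\lambda=(1+\delta)/2$, where $0<\delta<1$, and is uniform within a half. In each half, proportions $p_G,p_C,p_M$ of the words are consistent, corrupt and missing. Up to a positive factor, their initial weights are $1,-1,0$ in the $A$ half and $-1,1,0$ in the $B$ half.

## 4 Theoretical Property: Iteration Creates No Inversions

**Setup.** A pair $(u,v)$ with $\pi_u>\pi_v$ is *aligned* if $w_u\ge w_v$. Otherwise it is an *inversion*. A set of words $\mathcal U$ is *closed* if, for every aligned pair $(u,v)$, $v\in\mathcal U$ implies $u\in\mathcal U$.

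**Definition 1.** The vector $w$ is *informative* if it has entries of both signs and $\theta_A(\mathcal U)>\theta_B(\mathcal U)$ for every closed $\mathcal U\neq\emptyset,[V]$.

**Theorem 4.1** (Sorting). *Let $w^{(0)}$ be informative, and use any labeling rule in each round. For every $t$:*

1. *$w^{(t)}$ is informative.*
2. *Every pair $(u,v)$ aligned in round $t$ has $w_u^{(t+1)}>w_v^{(t+1)}$. Thus the set of inversions can only shrink.*
3. *$P_A(w^{(t)}\cdot X>s)>P_B(w^{(t)}\cdot X>s)$ for all $s$. Thus the two labels never trade meanings.*

The theorem remains true with hard labels if an expert corrects all documents with $|w\cdot X|\le b$ before each refit, in the manner of Phase 4 of DCRI.

The hypothesis holds in the Noisy Vocabulary Model. It also holds after one round from any labeler, linear or not, whose edge over chance is large compared with the influence of a single word.

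**Proposition 4.2** (Informative Starts).

*(a) In the Noisy Vocabulary Model, $w^{(0)}$ is informative if $p_G>p_C$.*

*(b) For any labeler $\hat y:\mathbb N^V\to[0,1]$, put $a_y(v)=\mathbb E_y\hat y(X+e_v)$ and*
$$J=\min_v\,(a_A(v)-a_B(v)),\qquad \kappa=\max_{y,u,v}|a_y(u)-a_y(v)|.$$
*If $\kappa<\gamma(1-\gamma)\,\mathrm{TV}(\theta_A,\theta_B)\,J$, then the weights fitted to $\hat y$ are informative.*

Some hypothesis is needed. If $p_G<p_C$, then $-w^{(0)}$ is informative, and the first round inverts every pair of missing words from opposite halves.

**Corollary 4.3** (Finite Corpus). *Let $w^{(0)}$ be informative and fix a number of rounds. Run hard-label DCRI on one corpus of $N$ independent documents, with any fixed value of $f(0)$. Almost surely, for all large $N$, none of these rounds creates an inversion.*

The proof in Appendix A has three steps:

1. An informative $w$ gives stochastically larger scores in class $A$, so $F_A>F_B$.
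2. By (2), the new weight is then monotone in both $w_v$ and $\pi_v$, so aligned pairs stay aligned.
3. More aligned pairs mean fewer closed sets, so the new weights are informative.

## 5 Theoretical Property: A Critical Document Length

Theorem 4.1 leaves open whether the inversions ever disappear.

**Setup.** Take the Noisy Vocabulary Model with $p_G>p_C>0$ and hard labels. For $j\in\{G,C,M\}$, let $D_j$ be the count of type-$j$ words from the $A$ half minus the count from the $B$ half. In round $t$, the classifier is the sign of
$$S=D_G+\alpha_tD_C+\beta_tD_M .$$
The reference gives $(\alpha_0,\beta_0)=(-1,0)$, and the Bayes classifier is $(1,1)$. The corrupt words point to the right class exactly when $\alpha_t>0$.

For $p_M=0$, define
$$\chi(\alpha)=\frac{p_G+\alpha p_C}{\sqrt{p_G+\alpha^2p_C}},\qquad h_k=(2k-1)\,\chi\!\left(-1+\tfrac1k\right).$$
The sequence $h_k$ increases strictly from $h_1=\sqrt{p_G}$ to infinity.

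**Theorem 5.1** (The Staircase). *Let $p_M=0$ and fix $p_G>p_C>0$. Let $L\to\infty$ and $\delta\to0$ with*
$$\sqrt{2\pi p_Gp_C}\;\delta^2L^{3/2}\to z\in[0,\infty],\qquad z\notin\{1/h_1,1/h_2,\dots\}.$$
*Then $\limsup_{t\to\infty}|\alpha_t-\alpha^*|\to0$, where*
$$\alpha^*=\begin{cases}1,& z>1/h_1,\\ -1+1/k,& 1/h_{k+1}<z<1/h_k,\\ -1,& z=0.\end{cases}$$
*If $z<1/h_1$ and $L$ is large, then $\alpha_t<0$ in every round. If $0<z<\infty$, then uniformly in $t$,*
$$\frac{\text{accuracy in round }t-\frac12}{\text{Bayes accuracy}-\frac12}=\chi(\alpha_t)+o(1).$$

The value $z=1/h_1$ corresponds to the critical length
$$L^*=(2\pi p_G^2p_C)^{-1/3}\,\delta^{-4/3}.$$
This is much shorter than the length $\delta^{-2}$ at which the Bayes classifier gains a constant edge over guessing. Table 1 evaluates the theorem in one case.

| $L/L^*$ | Final weight $\alpha^*$ | Share of the Bayes edge |
|---|---|---|
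| above 1 | $1$ | 1.00 |
| 0.61 to 1 | $0$ | 0.82 |
| 0.48 to 0.61 | $-1/2$ | 0.58 |
| 0.41 to 0.48 | $-2/3$ | 0.49 |
| near 0 | near $-1$ | near 0.33, the share of the reference alone |

Table 1: The staircase for $p_G=2/3$ and $p_C=1/3$ (rounded).

The next result is non-asymptotic and allows missing words.

**Theorem 5.2** (Repair and Stalling). *Suppose $L\ge1$, $p_G-p_C\ge\varepsilon$ and $\delta\le1-\varepsilon$. Put $\Gamma=\min(\delta^2L,\delta\sqrt L)\sqrt{1+p_CL}$. There are constants $c,K>0$, depending only on $\varepsilon>0$, such that:*

*(a) If $\Gamma\ge K$, then $\alpha_t\le\beta_t\le1$ and*
$$1-\alpha_t\le K/\Gamma+2e^{-ct\min(1,\delta^2L)}\quad\text{for all }t.$$

*(b) If $\Gamma\sqrt{1+p_ML}\le c$, then $\alpha_t<0$ for all $t$.*

One consequence is that rare mistakes are harder to repair. With $p_M=0$ and $p_CL\le1$, the required length rises to order $\delta^{-2}$.

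The proofs in Appendix B have four steps:

1. Lemma B.1 splits the update into echo and signal. Near the critical length, the signal has order $\delta^2\sqrt L$.
2. Lemma B.2 shows that the echo is proportional to the current weight, up to a defect of order $1/L$. The proportional part does not move $\alpha$, so signal and defect balance when $\delta^2L^{3/2}$ has order one.
3. Lemmas B.4 and B.5 compute the defect. It opposes repair just below each fraction, with strength inversely proportional to the denominator.
4. Lemma B.3 shows that the iteration cannot jump over a point where the defect wins.

## 6 Theoretical Property: Soft Labels Finish the Sort

We return to arbitrary $\theta_A,\theta_B,\gamma$ and $L>0$. As in DCRI, the classifier uses a uniform class prior even when $\gamma\neq\frac12$.

**Theorem 6.1** (Complete Sorting). *Let $w^{(0)}$ be informative and use soft labels. There is $c>0$, depending on the model and on $w^{(0)}$, such that for all $t$ and all words with $\pi_u>\pi_v$,*
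$$w_u^{(t+1)}-w_v^{(t+1)}\ \ge\ \min\big(0,\,w_u^{(t)}-w_v^{(t)}\big)+c\,(\pi_u-\pi_v).$$
*Hence no inversion remains after finitely many rounds.*

The proof in Appendix C shows that a soft echo never widens the gap between two weights, and that the signal stays bounded away from zero.

## 7 Conclusion

From an informative reference, two-class retraining acts as a sorting procedure that never undoes its own work. Soft labels always finish the sort. Hard labels can stop partway, and Theorem 5.1 locates the stopping point.

Two cases remain open. With fixed positive proportions of both corrupt and missing words, our bounds place the critical length only between the orders $\delta^{-1}$ and $\delta^{-4/3}$. Also, Section 5 concerns the population recursion, in which words of one type have exactly equal weights. Sampling noise breaks these equalities, and we do not claim that the staircase survives it.

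## A Appendix to Section 4

**Lemma A.1** (From Words to Documents). *If $w$ is informative, then $P_A(w\cdot X>s)>P_B(w\cdot X>s)$ for all $s$, and likewise with $w\cdot X\ge s$. Moreover $0<F_B<F_A<1$ for every labeling rule.*

*Proof.* Let $\epsilon_0>0$ be the least value of $\theta_A(\mathcal U)-\theta_B(\mathcal U)$ over closed sets $\mathcal U\ne\emptyset,[V]$. The sets $\{v:w_v>x\}$ and $\{v:w_v\ge x\}$ are closed. On them, $\theta_A-\theta_B$ is nonnegative for all $x$, and at least $\epsilon_0$ for $x\in(w_{\min},w_{\max})$.

Condition on the length $n$, whose law is the same in both classes. Change the law of the words from $\theta_A$ to $\theta_B$ one at a time. No change raises the probability of either event. The first change lowers it by at least $\epsilon_0$ times the probability that $s$ minus the other $n-1$ weights lies in $(w_{\min},w_{\max})$. For $s\ge0$, this happens when the other words are $\lfloor s/w_{\max}\rfloor$ copies of a word of maximal weight. For $s<0$, use $\lfloor s/w_{\min}\rfloor$ copies of a word of minimal weight. So the inequality is strict for some $n$.

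Now $f=\int_0^1\mathbf 1\{f>x\}\,dx$, and $\{f>x\}$ is a half-line for a set of $x$ of positive measure. This gives $F_A>F_B$. The score is unbounded in both directions, so $0<F_y<1$. ∎

*Proof of Theorem 4.1.* Let $w$ be informative and $(u,v)$ aligned. Both $F_y$ are nondecreasing, so
$$P_u-P_v\ge(\pi_u-\pi_v)\big(F_A(w_v)-F_B(w_v)\big)>0.\tag{3}$$
By (2), $w'_u>w'_v$.

At least one aligned pair exists, since otherwise a set and its complement would both be closed. Thus $\theta'_A\neq\theta'_B$, and $w'$ has both signs. Every set closed for $w'$ is closed for $w$, so $w'$ is informative. Induction and Lemma A.1 give all three claims.

With expert corrections, $F_A$ is computed from the rule $\mathbf 1\{s\ge-b\}$ and $F_B$ from $\mathbf 1\{s>b\}$. Both remain nondecreasing, and still $0<F_B<F_A<1$. The same proof applies. ∎

*Proof of Proposition 4.2.* (a) We must show that a closed set $\mathcal U\ne\emptyset,[V]$ contains more $A$ words than $B$ words. This is clear if it has no $B$ word. Otherwise, let $s$ be the least weight of its $B$ words. Then $\mathcal U$ contains every $A$ word of weight at least $s$.

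- If $s=1$, use $p_G>p_C$.
- If $s=0$, use $p_G+p_M>p_C+p_M$.
- If $s=-1$, the set contains all $A$ words and omits some $B$ word.

(b) Formula (2) holds with $P_v=\pi_va_A(v)+(1-\pi_v)a_B(v)\in(0,1)$. For $\pi_u>\pi_v$ we have $P_u-P_v\ge(\pi_u-\pi_v)J-\kappa$. Hence $w'_u>w'_v$ whenever $\pi_u-\pi_v>e:=\kappa/J$. Also
$$\gamma(1-\gamma)(\theta_{Av}-\theta_{Bv})=\mu_v(\pi_v-\gamma),$$
so the hypothesis reads $\sum_v\mu_v(\pi_v-\gamma)_+>e$. In particular $\pi_{\max}-\pi_{\min}>e$, so $w'$ has both signs.

Let $\mathcal U\neq\emptyset,[V]$ be closed for $w'$. If $\pi>\gamma$ throughout $\mathcal U$, or $\pi<\gamma$ throughout its complement, then $\theta_A(\mathcal U)>\theta_B(\mathcal U)$. Otherwise closedness gives $\{\pi>\gamma+e\}\subseteq\mathcal U\subseteq\{\pi\ge\gamma-e\}$. Then
$$\sum_{v\in\mathcal U}\mu_v(\pi_v-\gamma)\ge\sum_v\mu_v(\pi_v-\gamma)_+-e>0.\qquad∎$$

*Proof of Corollary 4.3.* The corpus update is (2) with empirical frequencies $\hat\mu_v$ and with $\hat P_v=\sum_nX_{nv}f(w\cdot X_n)/\sum_nX_{nv}$. Almost surely $\hat\mu\to\mu$. The empirical law of $X$ weighted by $X_v$ converges pointwise on the countable set $\mathbb N^V$, hence in total variation. So $\hat P_v-P_v\to0$ uniformly in $w$.

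Let $\mathcal K_k$ consist of the $w$ that have $w_{\max},-w_{\min}\in[1/k,k]$ and no inversions beyond those of $w^{(0)}$. These are informative, and the value of $\epsilon_0$ for $w^{(0)}$ serves for all of them. For $|s|\le k$, the argument of Lemma A.1 needs only documents of at most $k^2+1$ words. Therefore $F_B(s)$, $1-F_A(s)$ and $F_A(s)-F_B(s)$ have a positive lower bound on $\mathcal K_k$.

For large $N$, it follows from (3) that the $\hat P_v$ stay away from $0$ and $1$ and order all aligned pairs with a fixed margin. So the round creates no inversion and maps $\mathcal K_k$ into some $\mathcal K_{k'}$, with $k'$ independent of $N$. Repeat this for the fixed number of rounds. ∎

## B Appendix to Section 5

Expectations are now taken in class $A$. The $D_j$ are independent, with $D_j\sim\mathrm{Pois}(\lambda Lp_j)-\mathrm{Pois}((1-\lambda)Lp_j)$. In class $B$ their signs are reversed. Let $S=D_G+\alpha D_C+\beta D_M$, where $(\alpha,\beta)$ lies in the region
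$$\mathcal R=\{-1\le\alpha\le\beta\le1,\ \beta\ge0\}.$$
When $p_M=0$, ignore $\beta$. The constants $c,K$ may change from line to line. Define
$$\psi(s)=\mathbb E\operatorname{sgn}(S+s),\qquad \rho(s)=\frac{\psi(s)-\psi(-s)}2,\qquad \tau(s)=\frac{\psi(s)+\psi(-s)}2 .$$
The echo is $\rho$ and the signal is $\delta\tau$.

### B.1 Echo and Signal

**Lemma B.1** (The Update). *An $A$ word of weight $s$ receives the new weight $2\operatorname{artanh}T(s)$, where*
$$T(s)=\lambda\psi(s)-(1-\lambda)\psi(-s)=\rho(s)+\delta\tau(s).$$
*Moreover $T(1)>0$, $|T(\alpha)|\le T(1)$, and $\mathcal R$ is invariant.*

*Proof.* Mirror-image words have values of $P_v$ that sum to $1$, so the second logit in (2) vanishes. An $A$ word has $\pi_v=\lambda$, so $2P_v-1=T(s)$.

Every pair aligned for $w^{(0)}$ is aligned throughout $\mathcal R$, so these weights are informative. Theorem 4.1 gives $T(1)>0$, $T(\beta)>0$ and $T(\alpha)>-T(1)$. Since $T$ is nondecreasing, $T(\alpha)\le T(\beta)\le T(1)$. ∎

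We use two standard estimates. First, let $m_j$ be the largest point probability of $N\sim\mathrm{Pois}(\nu)$, where $\nu=\lambda Lp_j$. By unimodality, $m_j=\mathrm{TV}(N,N+1)=\frac12\mathbb E|N/\nu-1|\le1/(2\sqrt\nu)$. Hence
$$\max_nP(D_j=n)\le m_j,\qquad \mathrm{TV}(D_j,D_j+1)\le m_j,\qquad m_j\le\frac2{\sqrt{1+p_jL}}.\tag{4}$$
For $s>0$ we have $\rho(s)=P(|S|<s)+\frac12P(|S|=s)$. Conditioning on $D_C,D_M$ gives $0<\rho(1)\le2m_G$.

Second, a compound Poisson variable with variance $\varsigma^2$ and jumps bounded by $1$ is within Kolmogorov distance $K/\varsigma$ of the matching normal law. This is the Berry–Esseen theorem, applied to a split into $n$ i.i.d. pieces with $n\to\infty$. Thus, uniformly over $\mathcal R$ and $|s|\le1$,
$$\psi(s)=2\Phi(\delta\sqrt L\,\chi)-1+O(L^{-1/2}),\qquad \chi=\frac{p_G+\alpha p_C+\beta p_M}{\sqrt{p_G+\alpha^2p_C+\beta^2p_M}}\in[p_G-p_C,1].\tag{5}$$

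Write $\Delta_sg(x)=\frac12(g(x+s)-g(x-s))$ and $H_s=s\operatorname{sgn}-\Delta_s|\cdot|$. Explicitly, $H_1(x)=\operatorname{sgn}(x)(1-|x|)_+$, $H_s(x)=|s|H_1(x/s)$ and $H_0=0$. Note that $\sum_{n\in\mathbb Z}|H_1(n+x)|\le1$.

**Lemma B.2** (The Echo Is Nearly Linear). *The defect $d=\rho(\alpha)-\alpha\rho(1)$ satisfies*
$$d=\mathbb E\,\Delta_\alpha H_1(S)-\mathbb E\,\Delta_1H_\alpha(S),\qquad |d|\le4m_Gm_C .$$

*Proof.* The identity holds because $\rho(s)=\mathbb E\,\Delta_s\operatorname{sgn}(S)$ and $\Delta_\alpha\Delta_1=\Delta_1\Delta_\alpha$.

By (4), the function $g(k)=\mathbb EH_1(D_G+\alpha k+\beta D_M)$ is bounded by $m_G$. The first term equals $\frac12\mathbb E[g(D_C+1)-g(D_C-1)]$, so its size is at most $2m_Gm_C$. Exchanging the roles of $D_G$ and $D_C$ bounds the second term by $2|\alpha|m_Gm_C$. ∎

### B.2 Proof of Theorem 5.2

**(a)** Put $\Lambda=\min(\sqrt L,\delta L)$. Since $\delta\sqrt L\le\Lambda$, we have $\Gamma=\delta\Lambda\sqrt{1+p_CL}\le\sqrt2\Lambda^2$. So $\Lambda$ is as large as we wish. Then (5) gives $\tau(1)\ge c\min(1,\delta\sqrt L)$, and (4) gives
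$$r:=\frac{\delta\tau(1)}{\rho(1)}\ge c\,\delta\Lambda,\qquad \frac{4m_Gm_C}{\delta\tau(1)}\le\frac K\Gamma .$$
Also $T(1)\le\delta+K/\sqrt L\le1-\varepsilon/2$ and $1/L\le\delta$. Hence
$$\frac{1+\delta}{1-T(1)^2}\le1+K\delta\le1+\frac r2 .$$
Since $\psi$ is nondecreasing, $T(1)-T(\alpha)\le(1+\delta)(\rho(1)-\rho(\alpha))$.

Let $x=1-\alpha$, let $x'$ be its next value, and put $\zeta=r/(2+2r)$. Lemmas B.1 and B.2 give
$$x'\le\frac{T(1)-T(\alpha)}{(1-T(1)^2)\,T(1)}\le(1+K\delta)\,\frac{x\rho(1)+4m_Gm_C}{\rho(1)+\delta\tau(1)}\le(1-\zeta)x+\zeta\,\frac{K'}\Gamma .$$
Since $\zeta\ge c\min(1,\delta^2L)$ and $x_0=2$, the claim follows.

**(b)** Put $W=\sqrt{(1+p_CL)(1+p_ML)}\le2L$. For $c\le1$, the hypothesis gives $\delta^2LW\le c$, and so $\delta W\le\sqrt{2c}$. By (5),
$$\delta\tau(\alpha)\le \frac{K(\delta^2L+\delta)}{\sqrt L}\le \frac{K(c+\sqrt{2c})}{W\sqrt L}.$$
Next let $\nu=Lp_j$ and $\nu'=\nu\sqrt{1-\delta^2}$, so that $\nu-\nu'\le\delta^2L\le1$. The Chebyshev and Cauchy–Schwarz inequalities give
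$$P(D_j=0)=e^{\nu'-\nu}\sum_nP(\mathrm{Pois}(\nu'/2)=n)^2\ge \frac{c_0}{\sqrt{1+\nu}},$$
with $c_0$ absolute. For $\alpha<0$ this implies $-\rho(\alpha)\ge P(S=0)\ge c_0^3/(W\sqrt{2L})$. If $c$ is small, then $T(\alpha)<0$, so $\alpha$ stays negative. ∎

### B.3 Proof of Theorem 5.1

The case $z=\infty$ follows from Theorem 5.2(a), since then $\Gamma\to\infty$. Assume from now on that $p_M=0$ and $z<\infty$. Then $\delta\sqrt L\to0$.

Write $T_\alpha$ for the function $T$ built from $S_\alpha=D_G+\alpha D_C$, and put $U(\alpha)=T_\alpha(\alpha)/T_\alpha(1)\in[-1,1]$. We have $0<T_\alpha(1)\le K/\sqrt L$, so the next value of $\alpha$ satisfies
$$\alpha'=U(\alpha)+O(1/L)\quad\text{uniformly in }\alpha.\tag{6}$$
Identity (1) gives, for bounded $g$ and $(s_G,s_C)=(1,\alpha)$,
$$\mathbb E[D_jg(S_\alpha)]=Lp_j\,\mathbb E\big[\lambda g(S_\alpha+s_j)-(1-\lambda)g(S_\alpha-s_j)\big].\tag{7}$$

**Lemma B.3** (No Jumping). *$U$ is nondecreasing on $[-1,1]$.*

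*Proof.* By (7), $\mathbb E[S_b\operatorname{sgn}S_a]=LT_a(1)(p_G+b\,p_CU(a))>0$. This quantity is at most $\mathbb E[S_b\operatorname{sgn}S_b]$. Multiply that inequality by the one with $a$ and $b$ exchanged. Cancelling common terms leaves $(b-a)(U(b)-U(a))\ge0$. ∎

Let $\varphi_j$ be the $N(0,p_j)$ density. Let $q(a)$ be the reduced denominator of $a$, with $q(a)=\infty$ for irrational $a$.

**Lemma B.4** (Sawtooth Averages). *Let $\{i,j\}=\{G,C\}$ and $a_L=a+e_L$ with $e_L\to0$. Put*
$$A_L=\mathbb E[D_jH_1(D_i+a_LD_j)],\qquad I=\int|x|\,\varphi_j(x)\varphi_i(ax)\,dx .$$

1. *$\limsup|A_L|\le I/q(a)$.*
2. *If $a$ is rational and $0<\pm e_L=o(L^{-1/2})$, then $A_L\to\pm I/q(a)$.*
3. *If $a$ is an integer and $\pm e_L\ge0$, then $\liminf(\pm A_L)\ge0$.*

*Proof.* Let $B(x)=\sum_nH_1(n+x)$. This is the sawtooth $1-2\{x\}$, with value $0$ at integers. For a reduced fraction $r/Q$, the multiplication formula gives $\sum_{n=0}^{Q-1}B(x+nr/Q)=B(Qx)$. Since $B(x)+2x$ is nondecreasing, we have $B(x-e)-4e\le B(x+e')\le B(x+e)+4e$ whenever $|e'|\le e$. Therefore
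$$\Big|\frac1Q\sum_{n=0}^{Q-1}B(x+na_L)\Big|\le\frac1Q+4Q\Big|a_L-\frac rQ\Big|\qquad\text{for all }x.\tag{8}$$

The characteristic function of $D_i$ is $\exp(Lp_i(\cos t-1+\mathrm i\delta\sin t))$. Fourier inversion and dominated convergence give
$$\sup_n\big|\sqrt L\,P(D_i=n)-\varphi_i(n/\sqrt L)\big|\to0 .$$
Likewise $\xi=D_j/\sqrt L$ converges in law to $N(0,p_j)$, with bounded second moment. Conditioning on $D_j$ gives
$$A_L=\mathbb E[\xi\,\varphi_i(a_L\xi)\,B(a_LD_j)]+o(1).\tag{9}$$

Shifting $D_j$ by an integer of size $o(\sqrt L)$ changes its law by $o(1)$ in total variation. By Cauchy–Schwarz, it changes the expectation in (9) by $o(1)$. The functions $x\mapsto x\varphi_i(a_Lx)$ are uniformly Lipschitz. So for every $Q=o(\sqrt L)$,
$$A_L=\mathbb E\Big[\xi\,\varphi_i(a_L\xi)\,\frac1Q\sum_{n=0}^{Q-1}B\big(a_L(D_j+n)\big)\Big]+o(1).\tag{10}$$

*Claim 1.* For rational $a$, use (8) and (10) with $r/Q=a$. For irrational $a$, there are reduced fractions with $|a-r/Q|<Q^{-2}$ and $Q$ arbitrarily large. Each gives $\limsup|A_L|\le5I/Q$.

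*Claim 2.* Take $Q=q(a)$. The points $a(D_j+n)$ run through all multiples of $1/Q$ modulo $1$. Their perturbations $e_L(D_j+n)$ tend to zero in probability, and have the sign of $e_L\xi$ with probability tending to one. The nonzero multiples contribute $o(1)$ in total, because $B$ is odd. The zero multiple contributes $\operatorname{sgn}(e_L\xi)+o(1)$. Now apply (10).

*Claim 3.* Here $B(a_LD_j)=B(e_LD_j)$, so by oddness we may assume $e_L\ge0$. If $e_L=0$, (9) is $o(1)$. Otherwise pass to a subsequence with $e_L\sqrt L\to y\in[0,\infty]$.

- If $y=0$, use Claim 2.
- If $y=\infty$, take $Q=\lfloor1/e_L\rfloor$ and $r/Q=a+1/Q$. The bound in (8) is at most $5/Q$, so $A_L\to0$.
- If $0<y<\infty$, (9) tends to $\int x\varphi_j(x)\varphi_i(ax)B(yx)\,dx$. Insert the boundedly convergent series $B(x)=\sum_{n\ge1}\frac2{\pi n}\sin(2\pi nx)$. Every term is positive, because $x$ times a centered Gaussian has a positive sine transform. ∎

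Define the scaled drift
$$N_L(\alpha)=\pi\sqrt{p_Gp_C}\;L\,\big(T_\alpha(\alpha)-\alpha T_\alpha(1)\big).$$

**Lemma B.5** (The Drift). *Let $\alpha_L\to a$ within $[-1,1]$, and put $Z(a)=z(1-a)\chi(a)$.*

1. *$\liminf N_L(\alpha_L)\ge Z(a)-1/q(a)$.*
2. *If $a$ is rational and $\alpha_L=a-1/L$, then $N_L(\alpha_L)\to Z(a)-1/q(a)$.*
3. *If $a=-1$, then $\liminf N_L(\alpha_L)\ge Z(-1)$.*

*Proof.* We have $T_\alpha(\alpha)-\alpha T_\alpha(1)=d+\delta(\tau(\alpha)-\alpha\tau(1))$. By (5), for $|s|\le1$,
$$L\delta\tau(s)=\sqrt{2/\pi}\,\delta^2L^{3/2}\chi(a)+o(1).$$
So the signal contributes $Z(a)+o(1)$ to $N_L$.

For the defect, apply (7) to the identity in Lemma B.2. Both $\mathbb EH_1(S+s)$ and $\mathbb EH_\alpha(S+s)$ are $O(L^{-1/2})$. Replacing $\lambda$ by $\frac12$ in (7) therefore costs $O(\delta\sqrt L)=o(1)$, and
$$Ld=\frac{\mathbb E[D_CH_1(D_G+\alpha_LD_C)]}{p_C}-\frac{|\alpha_L|\,\mathbb E[D_GH_1(D_C+D_G/\alpha_L)]}{p_G}+o(1).\tag{11}$$
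The second term is $O(|\alpha_L|)$, and is read as zero when $\alpha_L=0$.

Apply Lemma B.4 to the first term. Its integral is
$$I=\frac1{\pi\sqrt{p_Gp_C}\,(1/p_C+a^2/p_G)} .$$
If $a\ne0$, apply the lemma also to the second term, with slope $1/a$. Its integral is $a^2I$, and $|a|/q(1/a)=1/q(a)$. In all cases the two bounds add up to
$$\frac I{q(a)}\Big(\frac1{p_C}+\frac{a^2}{p_G}\Big)=\frac1{\pi\sqrt{p_Gp_C}\;q(a)} .$$
This proves Claim 1. For $a\neq0$, the offsets $\alpha_L-a$ and $1/\alpha_L-1/a$ have opposite signs, so the two terms of (11) act in the same direction. Claims 2 and 3 now follow from the matching claims of Lemma B.4. ∎

**Putting it together.** Since $0<T_\alpha(1)\le K/\sqrt L$, a bound $\pm N_L(\alpha)\ge c$ implies $\pm(U(\alpha)-\alpha)\ge c'/\sqrt L$. This dominates the error in (6).

*Step 1: The thresholds are ordered.* The derivative of $\chi$ has the sign of $1-\alpha$, so $\chi$ increases on $[-1,1]$. With $u=k/(2k-1)$,
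$$h_k=\frac{p_C+k(p_G-p_C)}{\sqrt{u^2p_G+(1-u)^2p_C}} .$$
As $k$ grows, the numerator increases to infinity. The denominator decreases, because $u$ decreases to $\frac12>p_C$.

*Step 2: Blocking.* Suppose $zh_k<1$, and let $a=-1+1/k$ and $b_L=a-1/L$. Lemma B.5 gives $N_L(b_L)\to(zh_k-1)/k<0$. For large $L$ and every $\alpha\le b_L$, Lemma B.3 and (6) give
$$\alpha'\le U(b_L)+O(1/L)\le b_L .$$
Hence $\alpha_t<-1+1/k$ for all $t$. This proves the upper bounds, the case $z=0$, and the claim that $\alpha_t<0$ when $z<1/h_1$.

*Step 3: No earlier point blocks.* Let $z>0$. We show that $Z(a)>1/q(a)$ for every $a\in(-1,\alpha^*)$. This is clear for irrational $a$.

If $a=r/q\ge0$, then $\alpha^*=1$, and $qZ(a)=z(q-r)\chi(a)\ge zh_1>1$.

If $a=-p/q<0$, then $q\ge p+1$ and $a\ge-1+1/(p+1)$, so $qZ(a)=z(q+p)\chi(a)\ge zh_{p+1}$. When $\alpha^*=1$, this exceeds $1$ by Step 1. When $\alpha^*=-1+1/k$, the condition $a<\alpha^*$ forces $p\ge k$, and again $zh_{p+1}\ge zh_{k+1}>1$.

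*Step 4: Progress.* Fix $b\in(-1,\alpha^*)$. By compactness, Step 3, and Claims 1 and 3 of Lemma B.5,
$$\liminf_{L}\ \inf_{\alpha\in[-1,b]}N_L(\alpha)>0 .$$
So $\alpha_t$ gains at least $c/\sqrt L$ per round until it passes $b$. For $\alpha\ge b$, Lemma B.3 gives $\alpha'\ge U(b)-O(1/L)\ge b$. Thus $\liminf_t\alpha_t\ge b$ for large $L$. Now let $b\uparrow\alpha^*$.

*Step 5: Accuracy.* The accuracy is $(1+\psi(0))/2$, and the Bayes classifier has $\chi(1)=1$. For $0<z<\infty$ we have $L^{-1/2}\ll\delta\sqrt L\ll1$, so (5) gives the stated ratio. ∎

## C Appendix to Section 6

*Proof of Theorem 6.1.* Every iterate $w$ is informative, and one value of $\epsilon_0$ serves for all of them. Let $\omega=w_{\max}-w_{\min}$, let $\ell\sim\mathrm{Pois}(L)$, and put
$$\Psi(s,p)=\operatorname{logit}\big(pF_A(s)+(1-p)F_B(s)\big).$$
By (2), $w'_u-w'_v=\Psi(w_u,\pi_u)-\Psi(w_v,\pi_v)$. Below, $s\in[w_{\min},w_{\max}]$.

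**Step 1: One side of the weights is bounded.** The update is EM with both mixture weights fixed at $\frac12$. So the log-likelihood
$$\mathbb E\log\Big(\tfrac12\prod_v(\theta^{(t)}_{Av})^{X_v}+\tfrac12\prod_v(\theta^{(t)}_{Bv})^{X_v}\Big)$$
is nondecreasing for $t\ge1$ (Dempster et al. (1977)). It is finite, and its integrand is nonpositive. Looking at two-word documents gives a constant $K$ with $\max_y\theta^{(t)}_{yu}\theta^{(t)}_{yv}\ge e^{-K}$ for all $u,v$ and $t\ge1$. Taking $u$ and $v$ of extreme weight shows that $w_{\min}\ge-K$ or $w_{\max}\le K$. Enlarge $K$ to cover $t=0$.

**Step 2: The signal.** Keeping only length $1$ in the proof of Lemma A.1 gives
$$F_A(s)-F_B(s)\ge Le^{-L}\epsilon_0\big[\sigma(s+w_{\max})-\sigma(s+w_{\min})\big]\ge Le^{-L}\epsilon_0(1-e^{-\omega})\,\sigma(s)\sigma(-s).$$
If $w_{\min}\ge-K$, then $\sigma(s)\ge\sigma(-K)$ and $1-F_B(s)\le\sigma(-s)\,\mathbb Ee^{K\ell}$. If $w_{\max}\le K$, then $\sigma(-s)\ge\sigma(-K)$ and $F_A(s)\le\sigma(s)\,\mathbb Ee^{K\ell}$. In either case,
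$$\partial_p\Psi\ge\frac{F_A-F_B}{F_A(1-F_B)}\ge c_1\min(1,\omega),$$
with $c_1>0$ independent of $t$.

**Step 3: The echo.** Let $Z=\sigma(w\cdot X+s)$, where the document has class $A$ with probability $p$. Then
$$\partial_s\Psi=\frac{\mathbb E[Z(1-Z)]}{\mathbb EZ\,(1-\mathbb EZ)}\in[k(\omega),1],\qquad k(\omega):=4\,\mathbb E\,\sigma'\big((\ell+1)\omega\big)>0 .$$
Steps 2 and 3 prove the theorem with $c_1\min(1,\omega)$ in place of $c$. It remains to bound $\omega$ from below.

**Step 4: The weights do not collapse.** For a vector $x$, let
$$M(x)=\sum_v(\theta_{Av}-\theta_{Bv})x_v=\int(\theta_A-\theta_B)\{v:x_v>r\}\,dr .$$
Then $0<M(w)\le\omega$ and $M(\pi)>0$. By Steps 2 and 3, the vector $x=w'-k(\omega)w-c_1\min(1,\omega)\pi$ has $x_u\ge x_v$ on every pair aligned for $w$. Its upper level sets are therefore closed, so $M(x)\ge0$. With $c_2=c_1M(\pi)$, this says
$$M(w')\ge k(\omega)M(w)+c_2\min(1,\omega).$$
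Since $k(\omega)\to1$ as $\omega\to0$, we can choose $\omega_0\in(0,1]$ with $k\ge1-c_2$ on $[0,\omega_0]$. If $\omega\le\omega_0$, then $M(w')\ge M(w)$. Otherwise $M(w')\ge c_2\omega_0$. Hence $\omega\ge\min(M(w^{(0)}),c_2\omega_0)>0$ in every round. ∎
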